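# On the Global Optimality of Linear Policies for Isotropic Linear Quadratic Control with Memory Erasure under Large Sinkhorn Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that forgets measurements can use the plant to signal to its successors, and linear policies may then be arbitrarily suboptimal under Gaussian noise. We show that ambiguity about the sensor noise limits this advantage and eventually removes it. We consider finite-horizon problems whose matrices are multiples of the identity, and controllers that may erase their most recent measurements at every step. Each noise law lies in a Sinkhorn ball around a Gaussian, and the sensor noise is a martingale difference sequence. Whenever the sensor radii exceed their minimal values, linear policies are optimal up to an explicit factor that does not depend on the plant or the horizon. For memoryless control, twice this factor also covers independent noise. In the martingale difference model, linear policies become exactly optimal once the sensor ambiguity passes a finite threshold, which depends on the plant, the cost, the horizon, and a bound on the ratios of the worst-case variances. The results extend to Witsenhausen's counterexample, where linear policies can be globally optimal although no Nash equilibrium exists.

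## I. Introduction

The linear solution of the Linear Quadratic Gaussian (LQG) problem rests on two premises: the noise law is known, and the controller remembers everything it has measured. Distributionally robust (DR) control removes the first premise. Linear policies remain globally optimal over Wasserstein balls [2], over other divergence balls [3], and under stationary [4] or temporally correlated [5] noise. Cescon, Martin, and Ferrari-Trecate [1] proved the same for Sinkhorn balls, as part of an effort to identify when linear feedback suffices. These works keep the second premise, and their proofs exhibit a Nash equilibrium.

Without perfect recall, linearity fails already in the nominal problem. Witsenhausen [6] showed this with two stages and a scalar state. The loss from using linear policies in his example is unbounded [7], and the parameters for which they are optimal were determined only recently [8]; see [9] for a multistage version. Outside partially nested information structures [10], few such problems have been solved exactly.

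We ask whether robustness can create linear optimality where the nominal problem lacks it. We study plants with scalar coefficients, in any dimension and over any finite horizon. At each step, the controller may erase any number of its most recent measurements. This includes static output feedback, handovers between controllers that do not communicate, and perfect recall. We use the Sinkhorn balls of [1], with isotropic centers and reference measure, but only require the sensor noise to have zero mean given the past. This relaxation has no effect under perfect recall, yet it is decisive here.

Our results involve an index $\theta\in(0,1]$ of the sensor balls. It equals one at the smallest feasible radius and tends to zero as the radii grow.

1. The best linear policy is within a factor $1/(1-\theta+\theta\log\theta)$ of optimal. For memoryless control under the independent noise of [1], twice this factor suffices (Theorem 1).
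2. If the ratios of the worst-case variances are bounded and $\theta$ is below a positive threshold, linear policies are exactly optimal (Theorem 2). The bound on the ratios is arbitrary, so neither weak signaling nor a low signal-to-noise ratio is assumed. The threshold is not explicit and depends on the problem data, including the horizon.
3. Both theorems extend to Witsenhausen's problem. There, exact optimality can hold without a Nash equilibrium, and it can fail if the sensor noise must be independent or the sensor is anisotropic (Section V).

Since an equilibrium need not exist, the sandwich argument of [1], [2] is unavailable. Instead, nature shapes the sensor noise to the state distribution produced by the policy, so that the best state estimate is nearly linear. The main difficulty is to do so at a Sinkhorn cost that is quadratic in the nonlinearity of the policy.

The closest earlier results replace the expected cost by an induced norm. Under that criterion, linear policies are optimal in Witsenhausen's example [11] and in certain teams with signaling [12]. The idea of forcing linear estimation by matching the noise to the source comes from the jamming literature [13]. Our basic channel is a rescaling of the standard keep-or-resample noise operator [14].

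*Notation:* We write $[T]=\{0,\dots,T-1\}$, and $\mathcal N_s$ for the law $\mathcal N(0,sI)$ on $\mathbb R^d$. The set $\mathcal P_0$ contains the zero-mean laws on $\mathbb R^d$ with finite second moment. The Euclidean norm is $|\cdot|$. For random vectors, $\langle\xi,\xi'\rangle=\mathbb E[\xi^\top\xi']/d$ and $\|\xi\|^2=\langle\xi,\xi\rangle$. Laws and conditional laws are denoted by $\mathcal L(\xi)$ and $\mathcal L(\xi\,|\,\mathcal G)$.

## II. Preliminaries

*Definition 1 (Sinkhorn discrepancy [1], [15]):* Fix $\epsilon\ge0$ and $\Sigma>0$. For $\mathbb P,\mathbb Q\in\mathcal P_0$, let
$$\mathbb W_\epsilon(\mathbb P,\mathbb Q)=\inf_\gamma\big\{\mathbb E_\gamma|\xi'-\xi|^2+\epsilon\,\mathrm{KL}(\gamma\,\|\,\mathbb P\times\mathcal N_\Sigma)\big\},$$
where $\gamma$ ranges over the couplings of $\mathbb P$ and $\mathbb Q$, and KL is the Kullback–Leibler divergence.

Thus $\mathbb W_0$ is the squared 2-Wasserstein distance. We will use Talagrand's inequality [16],
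$$\mathbb W_0(\mathbb P,\mathcal N_s)\le 2s\,\mathrm{KL}(\mathbb P\|\mathcal N_s).\tag{1}$$

Fix a nominal variance $\hat s>0$. For $s>0$, define
$$\kappa(s)=\frac\epsilon2+\sqrt{\frac{\epsilon^2}4+4\hat ss},\qquad \theta(s)=\frac{\kappa(s)}{s(2+\epsilon/\Sigma)},\qquad G(s)=\mathbb W_\epsilon(\mathcal N_{\hat s},\mathcal N_s).$$
The next lemma complements the Gelbrich-type lower bound of [1] with an upper bound. The latter is an entropic form of Borell's reverse hypercontractivity [17], which we prove directly.

*Lemma 1:* For every $s>0$ and $\mathbb P\in\mathcal P_0$,
$$\mathbb W_\epsilon(\mathcal N_{\hat s},\mathbb P)=G(s)+\Big(1+\frac{\epsilon}{2\Sigma}\Big)(1-\theta(s))\big(\mathbb E_{\mathbb P}|\xi|^2-ds\big)+\Gamma,\tag{2}$$
where $0\le\Gamma\le\kappa(s)\mathrm{KL}(\mathbb P\|\mathcal N_s)$, and $\Gamma=0$ only if $\mathbb P=\mathcal N_s$.

*Proof:* If $\epsilon=0$, then $\theta=\sqrt{\hat s/s}$. Apply the identity
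$$|\theta g-\xi|^2=\theta|g-\xi|^2+(1-\theta)|\xi|^2+(\theta^2-\theta)|g|^2$$
with $g\sim\mathcal N_s$. This gives (2) with $\Gamma=\theta\,\mathbb W_0(\mathbb P,\mathcal N_s)$, and (1) gives the bound.

If $\epsilon>0$, let $\gamma_s$ be the Gaussian coupling of $\mathcal N_{\hat s}$ and $\mathcal N_s$ with coordinatewise correlation $\varrho=2\sqrt{\hat ss}/\kappa$. Then $1-\varrho^2=\epsilon/\kappa$. In the quadratic function
$$|\xi'-\xi|^2+\epsilon\log\frac{\mathrm d\gamma_s}{\mathrm d(\mathcal N_{\hat s}\times\mathcal N_\Sigma)}(\xi',\xi),$$
the cross terms cancel and $|\xi|^2$ has coefficient $1+\epsilon/(2\Sigma)-\kappa/(2s)$. Hence (2) holds with
$$\Gamma=\epsilon\inf_\gamma\mathrm{KL}(\gamma\|\gamma_s)\ge\epsilon\,\mathrm{KL}(\mathbb P\|\mathcal N_s).$$
For the upper bound, couple $g\sim\mathcal N_s$ and $\xi\sim\mathbb P$ optimally for $\mathbb W_0$. Set $\xi'=\varrho\sqrt{\hat s/s}\,g+\sqrt{\hat s(1-\varrho^2)}\,n$, with $n\sim\mathcal N_1$ independent. The chain rule, convexity of KL, and (1) yield
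$$\mathrm{KL}(\mathcal L(\xi',\xi)\|\gamma_s)\le\mathrm{KL}(\mathbb P\|\mathcal N_s)+\frac{\varrho^2\,\mathbb E|g-\xi|^2}{2s(1-\varrho^2)}\le\frac{\mathrm{KL}(\mathbb P\|\mathcal N_s)}{1-\varrho^2}.\qquad\blacksquare$$

The function $\theta(s)$ decreases strictly from $\infty$ to $0$. Applying (2) to Gaussian laws gives $G'(s)=d(1+\epsilon/(2\Sigma))(1-\theta(s))$. Let $s_0$ solve $\theta(s_0)=1$. By (2), the ball
$$\mathcal B=\{\mathbb P\in\mathcal P_0:\mathbb W_\epsilon(\mathcal N_{\hat s},\mathbb P)\le\rho\}$$
is nonempty exactly when $\rho\ge G(s_0)$.

*Definition 2:* The *worst-case variance* of a nonempty ball $\mathcal B$ is the unique $s\ge s_0$ with $G(s)=\rho$. Its *trust index* is $\theta(s)\in(0,1]$.

As $\rho\to\infty$, the trust index tends to zero and $\rho/s\to d(1+\epsilon/(2\Sigma))$. We write
$$\chi(\theta)=1-\theta+\theta\log\theta .$$
This function is decreasing on $(0,1]$, tends to one as $\theta\to0$, and satisfies $\chi(\theta)\ge(1-\theta)^2/2$.

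*Corollary 1:* Let $\mathcal B$ have worst-case variance $s$ and trust index $\theta$.

1. $\mathcal N_s\in\mathcal B$, and every other law in $\mathcal B$ has second moment smaller than $ds$.
2. A law $\mathbb P\in\mathcal P_0$ belongs to $\mathcal B$ if
$$(1-\theta)\big(\mathbb E_{\mathbb P}|\xi|^2/s-d\big)+2\theta\,\mathrm{KL}(\mathbb P\|\mathcal N_s)\le0.\tag{3}$$
3. If $\mathbb E\xi=0$, $\|\xi\|^2\le\chi(\theta)s$, and $n\sim\mathcal N_1$ is independent of $\xi$, then $\mathcal L(\xi+\sqrt{\theta s}\,n)\in\mathcal B$.

*Proof:* The first two items follow from Lemma 1. For the third, put $\tau=\|\xi\|^2/s+\theta-1\le\theta\log\theta$. By convexity, the divergence in (3) is at most $\frac d2(\tau-\log\theta)$. The left side of (3) is therefore at most $d(\tau-\theta\log\theta)\le0$. ∎

## III. Problem Formulation

Consider the system and cost
$$x_{t+1}=a_tx_t+b_tu_t+w_t,\qquad y_t=c_tx_t+v_t,\qquad t\in[T],$$
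$$J=\sum_{t\in[T]}\big(q_t|x_t|^2+r_t|u_t|^2\big)+q_T|x_T|^2 ,$$
with all signals in $\mathbb R^d$. We set $w_{-1}=x_0$.

*Assumption 1 (Isotropy):* The coefficients are scalars, with $c_t\ne0$, $q_t\ge0$, and $r_t>0$. Each noise term has its own nonempty ball as in Section II, with common $\epsilon$ and $\Sigma$.

Plants whose matrices are multiples of orthogonal matrices reduce to this form by time-varying orthogonal changes of coordinates. Let $W_t$ and $V_t$ be the worst-case variances of $w_t$ and $v_t$. Let $\theta_t$ be the trust index of the ball of $v_t$, and put $\theta=\max_t\theta_t$.

Order the noise terms as $w_{-1},v_0,w_0,v_1,\dots$. The ambiguity set $\mathcal S$ consists of the joint laws under which:

- each marginal lies in its ball;
- each $w_t$ is independent of the preceding terms;
- each $v_t$ has zero mean given the preceding terms.

The sensors are thus unbiased, but the shape of their errors may depend on the signal. The set used in [1] is the subset $\mathcal S_\otimes\subseteq\mathcal S$ of product laws.

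A policy consists of Borel maps $u_t=\pi_t(y_s:s\in I_t)$, where the sets $I_t\subseteq\{0,\dots,t\}$ are given and $t\in I_t$.

*Assumption 2 (Memory erasure):* For every $t\in[T-1]$, there is $j\in\{-1,\dots,t\}$ such that $I_{t+1}=\{s\in I_t:s\le j\}\cup\{t+1\}$.

Always choosing $j=-1$ gives memoryless control, and always choosing $j=t$ gives perfect recall. The choice $j=t-1$ uses $y_t$ once without storing it. The problem of interest is
$$p^\star=\inf_\pi\ \sup_{\mathbb P\in\mathcal S}\ \mathbb E_{\mathbb P}[J].\tag{4}$$
We write $p^\star_\otimes$ for the value with $\mathcal S_\otimes$ in place of $\mathcal S$.

## IV. Analysis of the Sinkhorn DR Problem with Memory Erasure

We first bound $p^\star$ from above using linear policies. We then compare an arbitrary policy with a linear one through its innovations. Finally, we build two adversaries: the first gives an explicit lower bound, and the second closes the gap.

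The balls enter only through Corollary 1, whose statements are invariant under rescaling. After dividing $y_t$ by $c_t$, we may therefore assume $c_t=1$ in all proofs.

### A. Construction of an upper bound for $p^\star$

Consider the linear policies
$$u_t=\sum_{s\in I_t}\lambda_{ts}y_s,\qquad\lambda_{ts}\in\mathbb R.\tag{5}$$
Let $L(W,V)$ be their infimal cost under independent noises $w_t\sim\mathcal N_{W_t}$ and $v_t\sim\mathcal N_{V_t}$, and put $\overline p^\star=L(W,V)$.

*Proposition 1:* The infimum is attained, and a minimizer has worst-case cost $\overline p^\star$ over $\mathcal S$. Hence $p_\otimes^\star\le p^\star\le\overline p^\star$.

*Proof:* Under every law in $\mathcal S$, distinct noise terms are uncorrelated. The cost of (5) is thus a linear form in the $\|w_t\|^2$ and $\|v_t\|^2$ with nonnegative coefficients. By Corollary 1, the Gaussian law maximizes it.

For attainment, note that a bound on the cost bounds every $\|u_t\|$. If the gains before time $t$ are bounded, the covariance of $(y_0,\dots,y_t)$ is uniformly positive definite, because $(v_0,\dots,v_t)$ enters through a bounded unit triangular matrix. The gains at time $t$ are then bounded too. By induction, sublevel sets are compact. ∎

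The same linear form shows that
$$L(W,\tau V)\ge\tau L(W,V),\qquad0<\tau\le1.\tag{6}$$

### B. Innovation re-parametrization

In this subsection, each $w_t\sim\mathcal N_{W_t}$ is independent of everything generated before it, and all signals are square-integrable. We allow nature to reveal extra information: at time $t$, the controller receives a *record* $o_t$ that determines $y_t$. Define
$$\mathcal F_t=\sigma(o_s:s\in I_t),\qquad\mathcal G_t=\sigma(o_s:s\in I_t\setminus\{t\}),$$
$$\tilde x_t=x_t-\mathbb E[x_t|\mathcal G_t],\qquad\iota_t=\mathbb E[\tilde x_t|\mathcal F_t].$$
The prior, explained, and residual variances are
$$P_t=\|\tilde x_t\|^2\ge W_{t-1},\qquad E_t=\|\iota_t\|^2,\qquad R_t=P_t-E_t .$$

Assumption 2 implies $I_s=I_t\cap\{0,\dots,s\}$ for $s\in I_t$. Hence $(\iota_s)_{s\in I_t}$ is a martingale difference sequence. Projecting $u_t$ on these orthogonal vectors gives
$$u_t=\sum_{s\in I_t}\beta_{ts}\iota_s+\Delta_t,\qquad\langle\Delta_t,\iota_s\rangle=0\quad(s\in I_t),\tag{7}$$
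with scalars $\beta_{ts}$.

*Proposition 2:* Suppose that, for some $V_t'>0$ and $\ell_t\ge0$,
$$\frac{P_tV_t'}{P_t+V_t'}-\ell_t\le R_t\le\frac{P_tV_t'}{P_t+V_t'},\qquad t\in[T].\tag{8}$$
Then
$$\mathbb E[J]\ge L(W,V')+d\sum_tr_t\|\Delta_t\|^2-C_1\sum_t\ell_t ,$$
where $C_1$ depends only on $d$, $T$, the coefficients, and an upper bound on the $|\beta_{ts}|$.

*Proof:* Set $\alpha_{tt}=1$ and $\alpha_{t+1,s}=a_t\alpha_{ts}+b_t\beta_{ts}$ for $s\in I_t$. By induction, $\langle x_{t+1},\iota_s\rangle=\alpha_{t+1,s}E_s$ for $s\in I_t$. The three terms in
$$x_{t+1}=a_t(\tilde x_t-\iota_t)+w_t+\mathbb E[x_{t+1}|\mathcal F_t]$$
are orthogonal. Moreover, $\mathcal G_{t+1}\subseteq\mathcal F_t$, and $\mathbb E[\iota_s|\mathcal G_{t+1}]=0$ for $s\in I_t\setminus I_{t+1}$. Bessel's inequality and (7) give
$$\begin{aligned}
P_{t+1}&\ge a_t^2R_t+W_t+\sum_{s\in I_t\setminus I_{t+1}}\alpha_{t+1,s}^2E_s,\\
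\|x_{t+1}\|^2&\ge a_t^2R_t+W_t+\sum_{s\in I_t}\alpha_{t+1,s}^2E_s,\\
\|u_t\|^2&=\|\Delta_t\|^2+\sum_{s\in I_t}\beta_{ts}^2E_s .
\end{aligned}\tag{9}$$

Consider a second loop, marked by $\circ$. It has independent Gaussian noises of variances $(W,V')$ and inputs $u_t^\circ=\sum_s\beta_{ts}\iota_s^\circ$ formed from its own innovations. By induction, its signals are jointly Gaussian, its policy has the form (5), and $\mathbb E[x_t^\circ|\mathcal F_t^\circ]=\sum_{s\in I_t}\alpha_{ts}\iota_s^\circ$. It therefore satisfies (8) with $\ell_t=0$, and (9) with equalities and $\Delta_t=0$. Its cost is at least $L(W,V')$.

Let $D_t=\max\{P_t^\circ-P_t,0\}$, so that $D_0=0$. The maps $P\mapsto PV'/(P+V')$ and $P\mapsto P^2/(P+V')$ are nondecreasing and 1-Lipschitz. Thus (8) gives
$$E_t^\circ-E_t\le D_t,\qquad R_t^\circ-R_t\le D_t+\ell_t .$$
The first line of (9) now yields $D_{t+1}\le a_t^2(D_t+\ell_t)+\sum_{s\in I_t}\alpha_{t+1,s}^2D_s$. Every $D_t$ is therefore at most a constant times $\sum_s\ell_s$. Comparing the two loops in the other two lines of (9) proves the claim. ∎

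### C. Construction of a lower bound for $p^\star$

To use Proposition 2, nature needs noise under which linear estimation is optimal, whatever the law of the state.

*Lemma 2 (Resampling):* Let $z$ be square-integrable with mean $m$, and let $\mu\in(0,1)$. Let $z'$ equal $z$ with probability $\sqrt\mu$, and an independent copy of $z$ otherwise. Define $\bar v=m+(z'-m)/\sqrt\mu-z$. Then
$$\mathbb E[\bar v|z]=0,\qquad\|\bar v\|^2=\frac{1-\mu}\mu\|z-m\|^2,\qquad\mathbb E[z|z+\bar v]=m+\mu(z+\bar v-m).$$

*Proof:* We have $\mathbb E[z'-m|z]=\sqrt\mu\,(z-m)$, and the pair $(z,z')$ is exchangeable. All three identities follow. ∎

**Theorem 1:** Under Assumptions 1 and 2,
$$\chi(\theta)\,\overline p^\star\le p^\star\le\overline p^\star .$$
If $I_t=\{t\}$ for all $t$, then also $\frac12\chi(\theta)\,\overline p^\star\le p_\otimes^\star\le\overline p^\star$.

*Proof:* The upper bounds are Proposition 1. For the lower bounds, we may assume $\theta<1$. Fix a policy and construct the noise forward in time, with independent $w_t\sim\mathcal N_{W_t}$. If some input is not square-integrable, complete the law with Gaussian terms; the cost is then infinite.

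Put $V_t'=\chi(\theta)V_t$ and $\mu_t=P_t/(P_t+V_t')$. Obtain $\bar v_t$ by applying Lemma 2 to $\tilde x_t$ conditionally on $\mathcal G_t$, with fresh randomness. With an independent $n_t\sim\mathcal N_1$, set
$$v_t=\bar v_t+\sqrt{\theta_tV_t}\,n_t,\qquad o_t=(x_t+\bar v_t,\,n_t).$$
Then $v_t$ has zero mean given the past. Since $\|\bar v_t\|^2=V_t'\le\chi(\theta_t)V_t$, Corollary 1 places its law in the ball. Moreover, $\iota_t=\mu_t(\tilde x_t+\bar v_t)$, so $E_t=\mu_tP_t$ and (8) holds with $\ell_t=0$. Proposition 2 and (6) prove the first claim.

For the second claim, $\mathcal G_t$ is trivial. Put $V_t'=\chi(\theta)V_t/2$, define $\mu_t$ as before, and let $j=\lfloor V_t'/P_t\rfloor$. Draw an independent integer $N\in\{j,j+1\}$ with $\mathbb E[1/(N+1)]=\mu_t$. If $j=0$, then $\mathbb EN=2(1-\mu_t)$. Otherwise $\mathbb EN\le2j$. In both cases, $\mathbb EN\le2V_t'/P_t$.

Let $\bar v_t$ be a sum of $N$ fresh independent copies of $\tilde x_t$. Define $v_t$ as above and append $N$ to the record. Now $v_t$ is independent of the past, and $\|\bar v_t\|^2\le\chi(\theta)V_t$. By symmetry, $\iota_t=(\tilde x_t+\bar v_t)/(N+1)$. Hence $E_t=\mu_tP_t$ again, and we conclude as before. ∎

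### D. Global optimality of linear policies

Resampling noise is far from Gaussian even when the state is nearly Gaussian. It therefore wastes a fixed part of nature's budget, which explains the factor $\chi(\theta)$. The following lemma, proved in the Appendix, removes this defect.

*Lemma 3:* For every $M\ge1$ and $\eta>0$, there is $K=K(d,M,\eta)$ with the following property. Let $s\in[1/M,M]$, $\mu=s/(1+s)$, $\mathcal L(z)\in\mathcal P_0$, and $\omega^2=\mathbb W_0(\mathcal L(z),\mathcal N_s)$. Then there is a conditional law of $v$ given $z$ such that $\mathbb E[v|z]=0$ and, with $y=z+v$,
$$\mathbb E\big|\mathbb E[z|y]-\mu y\big|^2\le\eta\omega^2,\tag{10}$$
$$\big|\mathbb E|v|^2-\mathbb E|z|^2/s\big|\le\eta\omega^2,\tag{11}$$
$$\mathbb E\,\mathrm{KL}(\mathcal L(v|z)\|\mathcal N_1)\le K\omega^2.\tag{12}$$

The constant $K$ may be large, but (3) multiplies it by the trust index.

*Proposition 3:* For every $M\ge1$ and $\eta>0$, there are $K$ and $\bar\theta>0$, depending only on $d,M,\eta$, with the following property. Let $\mathcal G$ be generated by a random vector, let $\mathbb E[\tilde x|\mathcal G]=0$, and put
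$$P=\|\tilde x\|^2,\qquad\omega^2=\mathbb E\,\mathbb W_0(\mathcal L(\tilde x|\mathcal G),\mathcal N_P).$$
Let $\mathcal B$ have worst-case variance $V$ and trust index at most $\bar\theta$, and assume $P,V\in[1/M,M]$.

Then one can draw $v$ given $(\tilde x,\mathcal G)$, with zero conditional mean and $\mathcal L(v)\in\mathcal B$, so that $\iota=\mathbb E[\tilde x|\mathcal G,\tilde x+v]$ satisfies, for some $\mu\in(0,1)$,
$$\|\iota-\mu(\tilde x+v)\|^2\le\eta\omega^2,\tag{13}$$
$$\frac{PV}{P+V}-\eta\omega^2\le\|\tilde x-\iota\|^2\le\frac{PV}{P+V},\tag{14}$$
$$H:=\mathbb E\,\mathrm{KL}(\mathcal L(v|\tilde x,\mathcal G)\|\mathcal N_V)\le K\omega^2.\tag{15}$$

*Proof:* Let $\eta'=\min\{\eta/4,1/(8M^2)\}$ and $V'=V-2\eta'\omega^2/d$. Since $\omega^2\le2dP$, we have $V'\ge V/2$. Apply Lemma 3, with tolerance $\eta'$ and constant $K'$, to each conditional law of $\tilde x/\sqrt{V'}$. Use the same $s=P/V'$ for all of them, and multiply the resulting noise by $\sqrt{V'}$.

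These choices can be made measurably. The conditional-mean norms and the divergence in Lemma 3 are lower semicontinuous in the joint law for the 2-Wasserstein topology, so the admissible pairs $(\mathcal L(z),\mathcal L(z,v))$ form a Borel set. A Borel relation between Polish spaces with nonempty sections has a universally measurable selection [18, Prop. 7.49], which agrees almost surely with a Borel map.

Averaging (10)–(12) over $\mathcal G$ gives
$$\|\iota-\mu(\tilde x+v)\|^2\le\eta'\omega^2,\qquad dV-3\eta'\omega^2\le\mathbb E|v|^2\le dV-\eta'\omega^2,$$
$$H\le\frac{K'\omega^2}{V'}+\frac d2\log\frac V{V'}\le\frac{2(K'+\eta')\omega^2}V .$$
This proves (13) and (15). By convexity, $\mathrm{KL}(\mathcal L(v)\|\mathcal N_V)\le H$. Hence (3) holds for every trust index at most $\bar\theta=\eta'/(4K'+5\eta')$.

The best linear estimator gives the upper bound in (14). The lower bound follows from
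$$\|\tilde x-\iota\|^2=(1-\mu)^2P+\mu^2\|v\|^2-\|\iota-\mu(\tilde x+v)\|^2\ge\frac{PV}{P+V}-4\eta'\omega^2.\qquad\blacksquare$$

We can now prove the main result.

**Theorem 2:** Let Assumptions 1 and 2 hold, and fix $M\ge1$. There is $\bar\theta>0$, depending only on $M$, $d$, $T$, and the coefficients of the plant and cost, such that the following holds for every $\epsilon\ge0$. If the ratio of any two worst-case variances is at most $M$ and $\theta\le\bar\theta$, then:

1. $p^\star=\overline p^\star$, so (4) is solved by a linear policy of the form (5);
2. every optimal policy coincides Lebesgue almost everywhere with a policy of that form.

In particular, both conclusions hold when the nominal variances, $\epsilon$, and $\Sigma$ are fixed and all radii are sufficiently large, in any fixed positive proportions.

*Proof:* After a common rescaling, all worst-case variances lie in a fixed compact subset of $(0,\infty)$. Below, $C$ denotes constants depending only on the quantities allowed for $\bar\theta$. In particular, they do not depend on the policy or on the tolerances $\eta_t\in(0,1]$ chosen in Step 3.

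*Step 1: the adversary.* Fix a policy. Use the records $o_t=y_t$ and independent $w_t\sim\mathcal N_{W_t}$, and construct the sensor noise forward in time. If $r_t\mathbb E|u_t|^2>\overline p^\star$ at some time, complete the law with Gaussian terms; the cost then exceeds $\overline p^\star$.

Otherwise, the inputs constructed so far are bounded in mean square by $C$. Hence $1/C\le P_t\le C$. Draw $v_t$ using Proposition 3 for $(\tilde x_t,\mathcal G_t)$ with tolerance $\eta_t$. Denote the associated quantities by $\omega_t,\mu_t,H_t,K_t,\bar\theta_t$. The construction is admissible if $\theta\le\min_t\bar\theta_t$.

By (14), $E_s\ge P_s^2/(P_s+V_s)\ge1/C$. Since $\beta_{ts}^2E_s\le\|u_t\|^2$, we get $|\beta_{ts}|\le C$. Proposition 2 therefore gives
$$\mathbb E[J]\ge\overline p^\star+d\sum_tr_t\|\Delta_t\|^2-C_1\sum_t\eta_t\omega_t^2,\tag{16}$$
with $C_1\le C$.

*Step 2: bounding the distance from a Gaussian.* Let
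$$N_t=\sum_{s<t}\big(H_s+\omega_s^2+\|\Delta_s\|^2\big).$$
We prove by induction that there are scalars $|\lambda_{ts}|\le C$ such that
$$\omega_t^2\le CN_t,\qquad\Big\|u_t-\sum_{s\in I_t}\lambda_{ts}y_s\Big\|^2\le CN_{t+1}.\tag{17}$$

Assume (17) at all times before $t$. Define $\xi_0=0$ and
$$\xi_{s+1}=a_s\xi_s+b_s\Big(u_s-\sum_{i\in I_s}\lambda_{si}y_i\Big),\qquad s<t.$$
Then $\|\xi_s\|^2\le CN_t$ for $s\le t$, and $\xi_s$ is a function of $y_0,\dots,y_{s-1}$. Put $x_s'=x_s-\xi_s$ and $v_s'=v_s+\xi_s$. The pair $(x',y)$ is the trajectory of the linear policy $\lambda$ driven by $(w,v')$.

The map from $(w,v)$ to $(w,v')$ is causal and causally invertible, and $v_s$ has zero mean given the past. By the chain rule, the KL divergence of $(w_{-1},v_0',\dots,v_{t-1}',w_{t-1})$ from the Gaussian product law is
$$\sum_{s<t}\Big(H_s+\frac{\mathbb E|\xi_s|^2}{2V_s}\Big)\le CN_t .$$

Under the Gaussian product law, the conditional law of $x_t'$ given $(y_s)_{s\in I_t\setminus\{t\}}$ is $\mathcal N(m_t,P'I)$. Here $0<P'\le C$, and $m_t$ is a linear combination of those measurements with scalar coefficients bounded by $C$. Data processing and the chain rule show that, under the actual law,
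$$\mathbb E\,\mathrm{KL}\big(\mathcal L(x_t'|\mathcal G_t)\,\|\,\mathcal N(m_t,P'I)\big)\le CN_t .$$
Apply (1) conditionally and add back $\xi_t$ to obtain
$$\mathbb E\,\mathbb W_0\big(\mathcal L(x_t|\mathcal G_t),\mathcal N(m_t,P'I)\big)\le CN_t .$$

The left side equals
$$\mathbb E\big|\mathbb E[x_t|\mathcal G_t]-m_t\big|^2+\mathbb E\,\mathbb W_0(\mathcal L(\tilde x_t|\mathcal G_t),\mathcal N_{P'}).$$
The second summand is at least $d(\sqrt{P_t}-\sqrt{P'})^2=\mathbb W_0(\mathcal N_{P_t},\mathcal N_{P'})$. The triangle inequality thus gives $\omega_t^2\le CN_t$.

The bound on the first summand and (13) give $\|\iota_t-\mu_t(y_t-m_t)\|^2\le CN_{t+1}$. Substitute this estimate and its analogues at earlier times in (7). Since $I_s\subseteq I_t$ for $s\in I_t$, this proves the second part of (17).

*Step 3: choice of the tolerances.* Combining (15) and (17) gives
$$\omega_t^2\le B_t\sum_{s<t}\|\Delta_s\|^2,$$
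where $B_t$ depends only on $C$ and $\eta_0,\dots,\eta_{t-1}$. We can therefore choose the tolerances successively, independently of the policy, so that
$$C_1\eta_tB_t\le\frac{d\,r_{\min}}{2T},\qquad r_{\min}=\min_tr_t .$$
Set $\bar\theta=\min_t\bar\theta_t$. Then (16) becomes
$$\mathbb E[J]\ge\overline p^\star+\frac{d\,r_{\min}}2\sum_t\|\Delta_t\|^2 .$$
Together with Proposition 1, this proves item 1.

If the policy is optimal, all $\Delta_t$ vanish, and hence so do all $\omega_t$ and $H_t$. The constructed noise is then independent and Gaussian, so the measurements have a positive density. By (17), the policy is linear almost everywhere. The last assertion of the theorem follows from the limits stated after Definition 2. ∎

*Remark 1:* The initial state and process noise need not be ambiguous, since our adversaries keep them Gaussian. The results on $p^\star$ also hold if $\mathcal S$ is enlarged to all laws with the prescribed marginal constraints and pairwise uncorrelated terms, as in [3], because Proposition 1 is unaffected.

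## V. Witsenhausen's Problem and the Role of the Assumptions

Witsenhausen's problem in dimension $d$ is
$$x_1=x_0+\pi_0(x_0),\qquad u_1=\pi_1(x_1+v),\qquad J=k^2|x_1-x_0|^2+|x_1-u_1|^2,$$
with $k>0$. Let $X$ and $V$ be the worst-case variances of $x_0$ and $v$, and let $\theta$ be the trust index of the ball of $v$. The best linear policy has cost
$$\overline p^\star=d\min_{P\ge0}\Big\{k^2(\sqrt X-\sqrt P)^2+\frac{PV}{P+V}\Big\}.\tag{18}$$
Some noise terms and one input weight vanish here, so Assumption 1 does not apply directly.

*Corollary 2:* The conclusions of Theorems 1 and 2 hold for this problem, for every $k>0$ and $d\ge1$. In Theorem 2, the condition on the variances is $X/V\in[1/M,M]$.

*Proof:* Normalize $V=1$ and take $x_0\sim\mathcal N_X$. We may assume that the first-stage cost is at most $\overline p^\star$. Put $\tilde x=x_1-\mathbb Ex_1$, $P=\|\tilde x\|^2$, and $g=\sqrt{P/X}\,x_0$.

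By (18), $\overline p^\star<dk^2X$, uniformly for $X\in[1/M,M]$. Since the first-stage cost is at least $dk^2(\sqrt X-\sqrt P)^2$, the variance $P$ is bounded away from zero and is at most $4X$. Furthermore,
$$\|x_1-x_0\|^2=\|\mathbb Ex_1\|^2+(\sqrt X-\sqrt P)^2+\sqrt{X/P}\,\|\tilde x-g\|^2.$$

The two channels in the proof of Theorem 1 force a second-stage cost of at least $dPV'/(P+V')$. This proves both lower bounds of that theorem.

For Theorem 2, apply Proposition 3 with $\eta=k^2/(4d)$. Since $\omega^2\le d\|\tilde x-g\|^2$,
$$\mathbb E[J]\ge\overline p^\star+dk^2\big(\|\mathbb Ex_1\|^2+\tfrac14\|\tilde x-g\|^2\big).$$
An optimal policy must therefore have $x_1=g$. The constructed noise is then Gaussian and independent, so $u_1$ must be the linear conditional mean. ∎

In the following examples, the ball of $x_0$ has minimal radius, so $x_0\sim\mathcal N_X$.

*Proposition 4:* Items 1–3 concern the case $d=1$.

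1. For $\epsilon=0$ and each $\theta<1$, the supremum of $\overline p^\star/p^\star$ over $k$ and $X$ lies between $1/(4(1-\theta)^2)$ and $2/(1-\theta)^2$.
2. There are $k$ and $X/V$ such that, for all small $\theta$, a linear policy is globally optimal but no Nash equilibrium exists.
3. If $k=1/5$ and $X=25V$, then $p_\otimes^\star<0.87V<0.96V=\overline p^\star$ for every $\theta$.
4. If $d=2$, $k=1$, and the measurement is $\operatorname{diag}(1,0)x_1+v$, then for large $X/V$ all affine policies are strictly suboptimal over $\mathcal S$, for every $\theta$.

*Proof:* For items 1–3, take $k<1/2$ and $k^2X=V$. With $\tau=\sqrt{P/V}$, the expression minimized in (18) is
$$V\Big[1-k^2+(1+\tau^2)\Big(k-\frac\tau{1+\tau^2}\Big)^2\Big].$$
Hence $\overline p^\star=(1-k^2)V$. Following [7], consider the policy in which $x_1$ and $u_1$ round the respective observations to the lattice $\Lambda\mathbb Z$. Under any noise law, its cost is at most
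$$k^2\Lambda^2/4+4\,\mathbb E\big[v^2\mathbf 1_{\{|v|\ge\Lambda/2\}}\big].\tag{19}$$

*Item 1.* The radius is $\rho=(1-\theta)^2V$. Couple $v$ to a nominal Gaussian $\hat v$ with $\|v-\hat v\|^2\le\rho$. By Chebyshev's inequality, $\|\hat v\mathbf 1_{\{|v|\ge\Lambda/2\}}\|\to0$ uniformly over the ball as $\Lambda\to\infty$. The expectation in (19) is thus at most $\rho+o(1)$. Letting $k\to0$ and then $\Lambda\to\infty$ gives the lower bound. Corollary 2 gives the upper bound.

*Item 2.* Choose $\Lambda/\sqrt V$ and then $k$ so that (19) is at most $V/2$ when $v\sim\mathcal N_V$. For small $\theta$, Corollary 2 gives $p^\star=\overline p^\star>V/2$. An equilibrium law would impose a cost of at least $\overline p^\star$ on every policy. Applied to an optimal linear policy, whose second gain is nonzero, this forces $\mathbb Ev^2=V$. Then $v\sim\mathcal N_V$ by Corollary 1, and the lattice policy gives a contradiction.

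*Item 3.* Let $x_1=h\operatorname{sign}(x_0)$ with $h=\sqrt{2X/\pi}$, and let $u_1$ clip the measurement to $[-h,h]$. Then $|x_1-u_1|\le|v|\mathbf 1_{\{vx_1<0\}}$. Under independence, the cost is at most $(1-2/\pi)V+V/2<0.87V$.

*Item 4.* Under an affine policy and independent Gaussian noise, the component of $x_0$ in some direction is independent of the measurement. Since $J\ge|x_0-u_1|^2/2$, the cost is at least $X/2$.

Choose a finite set $\mathcal C\subset\mathbb R^2$ with distinct first coordinates that quantizes $\mathcal N_1$ with mean squared error at most $1/4$. Move the state to the nearest point of $\sqrt X\,\mathcal C$, and decode by the nearest first coordinate. Then $|x_1-u_1|\le C|v|$, where $C$ depends only on $\mathcal C$. The worst-case cost is at most $X/4+2C^2V$, which is below $X/2$ for large $X/V$. ∎

## VI. Conclusion

For isotropic plants with memory erasure and martingale difference sensor noise, Sinkhorn ambiguity bounds the value of nonlinear signaling uniformly in the plant and horizon. For a fixed problem with bounded variance ratios, a finite amount of ambiguity removes that value entirely. Linear policies can thus be globally optimal in DR control even when they are not a best response to their own worst-case distribution.

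Our threshold for exact optimality comes from a compactness argument, and we have not shown that it can be chosen independently of the horizon. We also do not settle exact optimality under independent noise when the initial state and process noise are highly ambiguous as well.

## Appendix: Proof of Lemma 3

We resample the rare part of $z$ that is far from its Gaussian counterpart. On the remaining part, we slightly perturb the density of Gaussian noise.

Suppose the lemma fails for some $M,\eta$. Then there are pairs $(s_n,z_n)$ for which no conditional law works with $K=n$. It suffices to construct admissible laws with bounded $K$ along a subsequence. Independent Gaussian noise works when $\omega=0$. We may therefore assume that $s_n$ converges and that either $\inf_n\omega_n>0$ or $0<\omega_n\to0$. We suppress the index $n$ and write $e=z-\mu y$.

*Step 1: smoothed resampling.* Apply Lemma 2 to a vector $z$ with mean $m$, and add independent $\mathcal N_\tau$ noise to $\bar v$. The resulting $v$ has zero conditional mean. Conditioning on both $z+\bar v$ and the added noise, and using convexity, gives
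$$\begin{aligned}
\mathbb E\big|\mathbb E[e|y]\big|^2&\le|m|^2+d\tau,\\
\mathbb E|v|^2&=\mathbb E|z-m|^2/s+d\tau,\\
\mathbb E\,\mathrm{KL}(\mathcal L(v|z)\|\mathcal N_1)&\le\tfrac12\big(\mathbb E|v|^2-d-d\log\tau\big).
\end{aligned}\tag{20}$$
If $\omega\ge\omega_*>0$, use this channel with $m=0$ and $\tau=\eta\omega_*^2/d$. Since $\mathbb E|z|^2\le2ds+2\omega^2$, conditions (10)–(12) hold with bounded $K$. From now on, $\omega\to0$.

*Step 2: the rare event.* Couple $z$ optimally with $g=\sqrt s\,g_0$, where $g_0\sim\mathcal N_1$, and put $D=z-g$. Fix $\alpha>0$ such that
$$(1+\alpha)^2\frac{2M}{2M+1}<1,\tag{21}$$
and let $B=\{|D|>\alpha(1+|g|)\}$. With $C_0=(1+1/\alpha)^2$, we have $\mathbb E[\mathbf 1_B(1+|z|)^2]\le C_0\omega^2$.

Let $A$ be the union of $B$ and an independent event of probability $N\omega^2$, where $N$ is a constant. Since $\mathbb Ez=0$,
$$N\omega^2\le\Pr(A)\le(N+C_0)\omega^2,\qquad|\mathbb E[\mathbf 1_Az]|\le C_0\omega^2,\qquad\mathbb E[\mathbf 1_A|z|^2]=O(\omega^2).$$
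On $A$, apply the channel of Step 1 to $\mathcal L(z|A)$. By (20), the contribution of $A$ to $\mathbb E|\mathbb E[e|y,\mathbf 1_A]|^2$ is at most
$$\big(C_0^2/N+(N+C_0)d\tau\big)\omega^2 .$$
Fix $N$ large and then $\tau$ small, so that this is at most $\eta\omega^2/2$. The contributions of $A$ to $\mathbb E|v|^2$ and to the conditional KL divergence are $O(\omega^2)$.

*Step 3: linearization off the rare event.* Let $\phi$ and $f$ be the densities of $\mathcal N_1$ and $\mathcal N_{1+s}$. Let $\mathcal H$ be the space of smooth compactly supported functions $h(g,v)$ such that
$$\int\phi(v)h(g,v)\,\mathrm dv=0,\qquad\int v\,\phi(v)h(g,v)\,\mathrm dv=0\qquad\text{for all }g.$$
On $A^c$, draw $v$ from $\phi(v)(1+\omega h(g,v))$, with $h\in\mathcal H$. For small $\omega$, this is a zero-mean density. Its divergence from $\mathcal N_1$ is at most $\omega^2\sup|h|^2$.

Define $\Phi(z)\in L^2(\mathbb R^d;\mathbb R^{d+2})$ by
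$$\Phi(z)(y)=\big(1,\ z-\mu y,\ |z-\mu y|^2\big)\frac{\phi(y-z)}{\sqrt{f(y)}},$$
and set
$$F=(F_0,F_1,F_2)=\mathbb E\big[\mathbf 1_{A^c}\Phi(z)\,(1+\omega h(g,\cdot-z))\big].$$
In the unperturbed Gaussian case, this function is $F^\circ=\mathbb E\Phi(g)=(1,0,d\mu)\sqrt f$. The contribution of $A^c$ to $\mathbb E|\mathbb E[e|y,\mathbf 1_A]|^2$ equals
$$\int\frac{|F_1|^2\sqrt f}{F_0}\,\mathrm dy.\tag{22}$$

A Gaussian integral bounds the $L^2$ norms of $\Phi(z)$ and its first two derivatives in $z$ by
$$C(1+|z|)^4\exp\frac{|z|^2}{4s+2}.$$
By (21), on $\{|z-g|\le\alpha(1+|g|)\}$ these norms are bounded by one function $\Xi(g_0)$ with $\mathbb E\Xi^2<\infty$, uniformly in $s$. Now write
$$\begin{aligned}
F-F^\circ={}&\mathbb E[\mathbf 1_{A^c}\Phi'(g)D]+\mathbb E\big[\mathbf 1_{A^c}(\Phi(z)-\Phi(g)-\Phi'(g)D)\big]\\
&-\mathbb E[\mathbf 1_A\Phi(g)]+\omega\,\mathbb E[\mathbf 1_{A^c}\Phi(z)h(g,\cdot-z)].
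\end{aligned}$$
We treat the four terms in order.

- The map $\psi\mapsto\mathbb E[\Phi'(g)\psi(g_0)]$ is Hilbert–Schmidt, and it is norm-continuous in $s$ by dominated convergence. The functions $\mathbb E[\mathbf 1_{A^c}D|g_0]/\omega$ lie in the unit ball of $L^2(\mathcal N_1)$. Along a subsequence, the first term divided by $\omega$ thus converges in $L^2$ to some $\zeta=(\zeta_0,\zeta_1,\zeta_2)$, which does not depend on $h$.
- The second term has norm at most $\omega\,(\mathbb E[\Xi^2\min\{2,|D|\}^2])^{1/2}=o(\omega)$.
- The third term has norm at most $\Pr(A)^{1/2}(\mathbb E[\mathbf 1_A\Xi^2])^{1/2}=o(\omega)$.
- The fourth term divided by $\omega$ converges to $\mathcal Th=\mathbb E[\Phi(g)h(g,\cdot-g)]$, evaluated at the limiting $s$. Here we use that $h$ is bounded and Lipschitz.

Consequently, for each $h\in\mathcal H$,
$$(F-F^\circ)/\omega\to\zeta+\mathcal Th\quad\text{in }L^2.\tag{23}$$

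*Step 4: cancelling the first-order error.* Let $\mathcal T_1$ be the middle component of $\mathcal T$. We claim that $\zeta_1$ lies in the closure of $\mathcal T_1\mathcal H$.

At the limiting $s$, suppose that $\psi\sqrt f\in L^2$ is orthogonal to $\mathcal T_1\mathcal H$. Test with $h(g,v)=a(g)\,\partial_i\partial_jb(v)/\phi(v)$, where $a$ and $b$ are smooth and compactly supported. This shows that, for every $g$, the function $y\mapsto\psi(y)^\top(g-\mu y)$ has zero distributional Hessian. Taking $g=0$ and then the coordinate vectors, we find that both $y^\top\psi(y)$ and $\psi$ are affine. Hence $\psi(y)=\psi_0+Sy$ with $S$ skew-symmetric.

For such $\psi$, the zero conditional mean of $v$ gives
$$\int\psi^\top F_1\sqrt f\,\mathrm dy=\mathbb E[\mathbf 1_{A^c}\psi(y)^\top e]=(1-\mu)\psi_0^\top\mathbb E[\mathbf 1_{A^c}z]=O(\omega^2).$$
By (23) with $h=0$, $\zeta_1$ is orthogonal to $\psi\sqrt f$. This proves the claim. Given $\eta'>0$, we may therefore fix $h_1\in\mathcal H$ with $\|\zeta_1+\mathcal T_1h_1\|_{L^2}\le\eta'$.

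To obtain (11), note that
$$\mathbb E[y^\top e]=-\mu\big(\mathbb E|v|^2-\mathbb E|z|^2/s\big).$$
The event $A$ contributes $O(\omega^2)$ to the left side, and $A^c$ contributes $\int y^\top F_1\sqrt f\,\mathrm dy$. Fix $h_0\in\mathcal H$, independently of $\eta'$, with $\mathbb E\int|v|^2\phi(v)h_0(g,v)\,\mathrm dv=1$ at the limiting $s$. A test function of the above form with $i=j$ will do.

Take $h=h_1+\lambda h_0$. Then $\mathbb E[y^\top e]/\omega$ is affine in $\lambda$. By (23), its slope tends to $-\mu$, and its intercept has a limit of size at most $\eta'\sqrt{d(1+M)}$. Choose $\lambda=\lambda_n$ to be its root. The left side of (11) is then zero, and $\lambda_n$ converges to a limit of size $O(\eta')$. Since $F$ is affine in $h$, the sequence $(F-F^\circ)/\omega$ still converges in $L^2$, and
$$\limsup\|F_1\|_{L^2}/\omega\le C\eta',\tag{24}$$
with $C$ independent of $\eta'$.

*Step 5: the denominator.* Let $Z=\{y:F_0<\sqrt f/2\}$. Off $Z$, the integrand of (22) is at most $2|F_1|^2$.

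On $Z$, we have $\sqrt f\le2|F-F^\circ|$. Cauchy–Schwarz gives $|F_1|^2\le F_0F_2$, so the integrand is at most
$$F_2\sqrt f\le(4d+2)|F-F^\circ|^2 .$$
Moreover, $\int_Zf\le4\|F-F^\circ\|_{L^2}^2\to0$, so $\mathbf 1_Z\to0$ locally in measure. Because $(F-F^\circ)/\omega$ converges in $L^2$, the integral over $Z$ is $o(\omega^2)$.

By (24), the integral (22) is thus at most $(2C^2\eta'^2+o(1))\omega^2$. For small $\eta'$ and large $n$, this is below $\eta\omega^2/2$. Together with Step 2 and Jensen's inequality, it proves (10).

Finally, integrating out $g$ and $\mathbf 1_A$ preserves $\mathbb E[v|z]=0$ and can only decrease the conditional KL divergence. That divergence is $O(\omega^2)$ by Steps 2 and 3. Hence (12) holds with bounded $K$, which is the required contradiction. ∎
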